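# Learning and counting the interaction types of a particle system without learning its network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many snapshots are needed to learn the interaction kernels of a multi-type particle system, and to check their number, when the network and the edge types are unknown. On a dense network of $N$ agents, typing a single edge already takes at least order $N$ snapshots. Suppose that the $Q$ kernels span a space of dimension $\rho\ge2$. Put $k=2(Q-\rho)+3$ for learning the normalized kernels, and $k=2(Q-\rho)+4$ for deciding whether there are more than $Q$. We prove that order $N^{1-1/k}$ snapshots suffice on every network, and that this is optimal for hypothesis spaces containing the linear kernel or a Fourier mode. On incoherent networks, which include those with independent random edges, the order drops to $N^{1-2/k}$. This is optimal for every hypothesis space when $k\ge4$, and under a symmetry condition when $k=3$. The bounds match up to constants and use no restricted isometry assumption.

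## 1 Introduction

In many interacting particle systems, different pairs of agents obey different laws. Examples include oscillators with pair-dependent phase lags and swarms with several kinds of attraction and repulsion. The laws are few and carry over from one population to another, while the network that assigns them has about $N^2$ entries.

Lang, Wang, Lu and Maggioni [1] recover the laws together with the network. They estimate a coefficient vector for every edge and cluster the directions of these vectors. The cluster centers give the normalized kernels, and the number of clusters gives the number of types. Their guarantee needs order $Q(N+K)\log(NK)$ snapshots, where $K$ is the size of the basis, and it assumes a restricted isometry property.

We ask whether the centers and their number can be found when no edge can be assigned to a cluster. They can, with polynomially fewer snapshots. The optimal exponent is governed by the number of linear relations among the kernels.

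### 1.1 Problem statement

The model of [1] is
$$dX^i_t=\sum_{j\ne i}a_{ij}\Phi_{\kappa_{ij}}(X^j_t-X^i_t)\,dt+\sigma_0\,dW^i_t,\qquad X^i_t\in\mathbb R^d,\quad i\in[N].$$
The graph matrix satisfies $a_{ij}\ge0$ and $\sum_{j\ne i}a_{ij}^2=1$, and the type matrix has entries $\kappa_{ij}\in[Q]$. The kernels $\Phi_q=\Psi c^{(q)}$ lie in the span $\mathcal H$ of a known basis $\Psi=[\psi_1,\dots,\psi_K]:\mathbb R^d\to\mathbb R^{d\times K}$. We write
$$Z_{ij}=a_{ij}c^{(\kappa_{ij})},\qquad \bar Z_i=\frac1{N-1}\sum_{j\ne i}Z_{ij},\qquad v_q=\frac{c^{(q)}}{|c^{(q)}|}.$$

As in the theory of [1, Section 4.2], each trajectory is observed for one Euler step. A *snapshot* thus consists of i.i.d. positions $X^1,\dots,X^N\sim\mu$ and the velocities
$$Y^i=\sum_{j\ne i}\Psi(X^j-X^i)Z_{ij}+\sigma\xi^i,\tag{1.1}$$
where the $\xi^i$ are independent standard Gaussian vectors. Different snapshots are independent.

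Let $X,X'\sim\mu$ be independent. Set $\bar\Psi(x)=\mathbb E\Psi(X'-x)$ and $\tilde\Psi(x,y)=\Psi(y-x)-\bar\Psi(x)$. We identify kernels that agree almost surely at $X'-X$.

**Assumption 1.1.** The matrix $\Psi(X'-X)$ is almost surely bounded, and $G:=\mathbb E[\tilde\Psi(X,X')^{\top}\tilde\Psi(X,X')]$ is positive definite.

This is a coercivity condition of the kind used in [2]. Positivity fails only if $\Psi(X'-X)c$ is a function of $X$ alone for some $c\neq0$.

**Definition 1.2.** Fix $\alpha>0$. The class $\mathcal S(Q,\rho)$ consists of the systems with $Q$ types such that:

- (S1) $\alpha\le|c^{(q)}|\le1/\alpha$ for all $q$;
- (S2) $\sum_{(i,j):\kappa_{ij}=q}a_{ij}^2\ge\alpha N$ for all $q$;
- (S3) $\sin\angle(v_p,v_q)\ge\alpha$ for $p\ne q$;
- (S4) the $\rho$-th singular value of $[v_1,\dots,v_Q]$ is at least $\alpha$.

A system is *incoherent* if $a_{ij}\le1/(\alpha\sqrt N)$ for all $i,j$ and, for all $i\ne i'$,
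$$\|\Gamma_{ii'}\|\le N^{-1/3},\qquad \Gamma_{ii'}:=\sum_{l\ne i,i'}(Z_{il}-\bar Z_i)(Z_{i'l}-\bar Z_{i'})^\top .$$

The class $\mathcal S(Q,\rho)$ places no lower bound on individual weights, and different types may have very different sparsity. Condition (S3) separates lines. Unlike the angle condition of [1], it therefore also excludes opposite kernels.

**Example 1.3 (Edge types and sender types).** Let the pairs $(w_{ij},\kappa_{ij})\in[0,1]\times[Q]$ be i.i.d. from a fixed law with $\mathbb Ew_{ij}>0$, and obtain $a$ by normalizing the rows of $w$. By Hoeffding's inequality, $\max\|\Gamma_{ii'}\|=O(\sqrt{\log N/N})$ with probability tending to one, and the system is incoherent. On a complete network where $\kappa_{ij}$ depends only on the sender $j$, the matrices $\Gamma_{ii'}$ are of order one.

We consider two tasks.

- **Learning.** For a system in $\mathcal S(Q,\rho)$, output vectors with $\max_q|\hat v_q-v_q|\le\varepsilon$ after relabeling.
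- **Counting.** Decide whether the system lies in $\mathcal S(Q,\rho)$ or in $\bigcup_{Q'>Q}\mathcal S(Q',\rho)$.

For either task, $M^*$ denotes the least number of snapshots with which some procedure succeeds with probability at least $2/3$ on every system considered. We learn normalized kernels because their norms need not be identifiable [1, Section 4.4].

On the complete network, changing the type of one edge changes the law of $M$ snapshots by $O(M/N)$ in relative entropy. So individual edges cannot be typed when $M=o(N)$.

### 1.2 Overview of the results

**Theorem 1.4.** Let Assumption 1.1 hold. Fix $\sigma>0$, integers $2\le\rho\le\min(Q,K)$, and sufficiently small $\alpha,\varepsilon>0$. Put
$$D=Q-\rho+2,\qquad k=\begin{cases}2D-1&\text{for learning},\\ 2D&\text{for counting}.\end{cases}$$
The following hold as $N\to\infty$.

**(a) All networks.** We have $M^*\lesssim N^{1-1/k}$. Suppose that $\mu$ has a density and that $\mathcal H$ contains the kernel $x\mapsto x$ or a nonzero kernel $x\mapsto\sin(\omega\cdot x)\,\mathbf e$, with $\omega,\mathbf e\in\mathbb R^d$. Then
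$$M^*\asymp N^{1-1/k}.$$

**(b) Incoherent networks.** We have $M^*\lesssim N^{1-2/k}$. If $k\ge4$, then
$$M^*\asymp N^{1-2/k}.$$
The same holds for $k=3$ if, for some nonzero $\psi\in\mathcal H$, the law of $\psi(X'-x)$ is symmetric about $0$ for $\mu$-almost every $x$.

The lower bounds hold even if the network is known to be complete.

The linear kernel lies in the usual radial polynomial and spline spaces. All the conditions hold for phase oscillators with uniform initial phases and basis $(\sin,\cos)$, where the types are phase lags. The two extreme values of $\rho$ give the following orders.

| Kernels | Learning, all networks | Counting, all networks | Learning, incoherent | Counting, incoherent |
|---|---|---|---|---|
| Linearly independent | $N^{2/3}$ | $N^{3/4}$ | $N^{1/3}$ | $N^{1/2}$ |
| In a plane | $N^{1-\frac1{2Q-1}}$ | $N^{1-\frac1{2Q}}$ | $N^{1-\frac2{2Q-1}}$ | $N^{1-\frac1Q}$ |

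**Main contributions.**

1. *An estimator that bypasses the network.* We remove each agent's mean field, estimate one moment tensor of the edge vectors, and fit $Q$ directions to it.
2. *Matching lower bounds.* They apply to all procedures. In particular, checking that there is no further type is polynomially harder than learning $Q$ types. Types drawn independently for each edge are also polynomially easier than types attached to the senders, although there are $N$ times as many unknown labels.

### 1.3 Related work

**Interaction kernel learning.** Kernels of heterogeneous systems with known types are learned in [3]. Network and kernel are inferred jointly in [2, 4], and latent edge types are added in [1]. When the network and the node classes are known, one snapshot near a relative equilibrium can determine the coupling strengths [5]. These works either know the interaction structure or recover it.

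**Regression with sublinear sample size.** Quadratic functionals of a regression vector can be estimated by U-statistics before the vector itself can [6]. Products of independent estimates are also pooled across tasks in [7].

The closest work is that of Fan, Shen, Wang and Wu [8], on one regression with $n$ samples and $p$ i.i.d. scalar coefficients. They show that $p^{1-o(1)}$ samples are necessary and sufficient to estimate a general prior. For the $k$-th moment, their mean square bound is of order $n^{-1}(p/n)^{2k^2}$ when $n\le p$, and they note that it is not tight. For $k=3$ and Gaussian designs, they show that $n\gg p^{2/3}$ suffices. Our designs are more structured than theirs. On the other hand, our coefficients are deterministic vectors, our $N$ regressions share the same random positions, and we obtain the exact order for each $k$.

**Moments and quadrature.** We use the classical facts that $2D-1$ moments determine $D$ atoms and that Gauss quadrature provides hard instances; see Wu and Yang [9]. Testing a sum of powers against vanishing polynomials is the apolarity method [10]. Our likelihood estimate uses the Bargmann transform [11] and the idea of controlling a gradient through a Hessian [12, 13].

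**Summary.** To our knowledge, these are the first sharp sample bounds for learning several kernels, or for counting them, when the edge types cannot be recovered.

### 1.4 Notation

We write $|\cdot|$ for Euclidean norms, including those of tensors, and $\|\cdot\|$ for the operator norm. Edges are ordered pairs $e=(i,j)$ with $i\neq j$. We abbreviate $\Psi_{ij}=\Psi(X^j-X^i)$ and $\tilde\Psi_{ij}=\tilde\Psi(X^i,X^j)$. Positive constants $c,C$ may depend on the fixed parameters, but not on $N$, the sample size or the system. "Sub-Gaussian" means with parameter at most $C$, unless another variance proxy is given. Throughout, $N$ is large.

Sections 2 and 3 describe the estimator, and Section 4 proves Theorem 1.4. The likelihood estimate and a geometric lemma are proved in Appendix A.

## 2 Learning Framework

We split $5M$ snapshots into five batches of size $M$. Each snapshot of batches 2 and 3 is paired with the positions $\check X^1,\dots,\check X^N$ of its own snapshot from batches 4 and 5.

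### 2.1 Centering stage

Because the weights are nonnegative, $Y^i$ can contain a mean field of size $\sqrt N$. We remove it by fitting a homogeneous model to each agent. With $B_i=\sum_{j\ne i}\Psi_{ij}$, let
$$\hat z_i\in\operatorname*{argmin}_{z\in\mathbb R^K}\sum_{m\in\text{batch }1}|Y^{i,m}-B_i^mz|^2.\tag{2.1}$$
For a paired snapshot, define
$$A_{ij}=\Psi(X^j-X^i)-\Psi(\check X^j-X^i),\qquad T_{ij}=A_{ij}^\top\Big(Y^i-\sum_{l\ne i,j}\Psi_{il}\hat z_i\Big).\tag{2.2}$$
With $R_{il}=Z_{il}-\hat z_i$, this reads
$$T_{ij}=A_{ij}^\top\Big(\Psi_{ij}Z_{ij}+\sum_{l\ne i,j}\Psi_{il}R_{il}+\sigma\xi^i\Big).\tag{2.3}$$
Let $\mathbb E_j$ integrate out $(X^j,\check X^j)$. Since $\mathbb E_jA_{ij}=0$, we have, conditionally on batch 1,
$$\mathbb E_jT_{ij}=\mathbb E_j[A_{ij}^\top\Psi_{ij}]\,Z_{ij},\qquad \mathbb ET_{ij}=GZ_{ij}=:W_{ij}.\tag{2.4}$$
Each nonzero $W_e$ points along one of the unit vectors $u_q=Gv_q/|Gv_q|$.

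### 2.2 Moment stage

Let $\hat W_e$ be the average of $T_e$ over batch 2. Call $e$ *heavy* if $|\hat W_e|>\tau:=M^{-1/2}\log N$, and *light* otherwise. Heavy edges, if there are any, reveal their directions individually. We pool the light edges using batch 3:
$$\hat{\mathcal T}=\frac{N^{k/2-2}}{M(M-1)\cdots(M-k+1)}\sum_{e\text{ light}}\ \sum_{m_1,\dots,m_k\text{ distinct}}T_e^{m_1}\otimes\cdots\otimes T_e^{m_k}.\tag{2.5}$$
Given all $\hat z_i$ and $\hat W_e$, its mean is
$$\mathcal T=\sum_q\lambda_qu_q^{\otimes k},\qquad \lambda_q=N^{k/2-2}\sum_{e\text{ light},\,\kappa_e=q}|W_e|^k .$$
Hölder's inequality, (S1) and (S2) show that
$$\lambda_q\ge N^{k/2-2}(N^2)^{1-k/2}(cN)^{k/2}=c^{k/2}\quad\text{if type $q$ has no heavy edge.}\tag{2.6}$$

### 2.3 Fitting stage

The vectors $u_q$ satisfy (S3) and (S4) with a constant $\alpha'>0$ that depends on $\alpha$ and the condition number of $G$. Let $\mathcal U$ be the set of all $Q$-tuples of unit vectors that satisfy these two conditions with $\alpha'$.

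A tuple $(u'_q)\in\mathcal U$ *fits with tolerance $\eta$* if both of the following hold:

- for every heavy edge, $\hat W_e/|\hat W_e|$ is within $\eta$ of some $u'_q$;
- $|\hat{\mathcal T}-\sum_q\lambda'_q(u'_q)^{\otimes k}|\le\eta$ for some $\lambda'_1,\dots,\lambda'_Q\ge0$.

## 3 Algorithm

**Algorithm 1 (Learning and counting the types).**

1. Compute the fits (2.1) and the edge statistics (2.2).
2. Find the heavy edges and form the tensor (2.5), with $k$ as in Theorem 1.4.
3. To count, answer "$Q$ types" if some tuple fits, and "more" otherwise.
4. To learn, take any tuple that fits and return the normalized vectors $\hat G^{-1}u'_q$. Here $\hat G$ is the average of $A_{12}^\top\Psi_{12}$ over batch 2.

**Computational complexity.** The inner sum in (2.5) obeys the usual recursion for elementary symmetric polynomials. Steps 1 and 2 therefore cost $O(N^2M)$ operations. The fit involves a number of unknowns that does not depend on $N$. None of the statistics uses $\mu$ or $\sigma$.

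## 4 Theoretical Guarantees

### 4.1 Error bounds for the moment stage

In this subsection we assume (S1) and $M\ge N^{1/3}$. Set
$$\Omega=\mathbb E B_i^\top B_i=(N-1)^2\,\mathbb E[\bar\Psi(X)^\top\bar\Psi(X)]+(N-1)G,\qquad \Delta_i=\bar Z_i-\hat z_i,\qquad\delta_i=|\Omega^{1/2}\Delta_i|.$$
The $L^2(\mu)$ and $L^\infty(\mu)$ norms are equivalent on the finite-dimensional space $\{\bar\Psi z\}$. Hence, almost surely and for all $z$,
$$\sqrt N|z|+N|\bar\Psi(X)z|\le C|\Omega^{1/2}z|.\tag{4.1}$$

**Lemma 4.1 (Centering error).** There is an event $\mathcal E_1$, determined by batch 1 and of probability $1-o(1)$, on which $\max_i\delta_i\le1$. Moreover, $\mathbb E[\delta_i^{2r}\mathbf 1_{\mathcal E_1}]\le CM^{-r}$ for $1\le r\le k$.

*Proof.* Put $\tilde B=B_i\Omega^{-1/2}$ and
$$y=Y^i-B_i\bar Z_i=\sum_{j\ne i}\tilde\Psi_{ij}(Z_{ij}-\bar Z_i)+\sigma\xi^i.$$
Both are sub-Gaussian, by (4.1) and Hoeffding's inequality conditional on $X^i$. We have $\mathbb E\tilde B^\top\tilde B=I$ and $\mathbb EB_i^\top y=G\sum_j(Z_{ij}-\bar Z_i)=0$.

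Writing $\langle\cdot\rangle$ for the batch average, the normal equations give
$$-\Omega^{1/2}\Delta_i=\langle\tilde B^\top\tilde B\rangle^{-1}\langle\tilde B^\top y\rangle.$$
By the Marcinkiewicz–Zygmund inequality, both averages deviate from their means by $O(M^{-1/2})$ in every fixed $L^p$. Let $\mathcal E_1$ be the event that both deviations are at most $1/2$ for every $i$. Its complement has probability $O(NM^{-4})=o(1)$. On $\mathcal E_1$ we have $\delta_i\le2|\langle\tilde B^\top y\rangle|$, which gives both claims. ∎

On $\mathcal E_1$, (4.1) gives $|\hat z_i|\le CN^{-1/2}$ and $\sum_l|R_{il}|^2\le C$. We can also write
$$T_{ij}=A_{ij}^\top(\tilde Y^i+\Psi_{ij}\hat z_i),\qquad \tilde Y^i=(N-1)\bar\Psi(X^i)\Delta_i+\sum_{l\ne i}\tilde\Psi_{il}R_{il}+\sigma\xi^i.\tag{4.2}$$
Thus $\tilde Y^i$ and $T_{ij}$ are sub-Gaussian given batch 1.

**Lemma 4.2 (Correlations between edges).** Condition on an outcome of batch 1 in $\mathcal E_1$, and let $\Theta_{ee'}=\mathbb E\langle T_e-W_e,T_{e'}-W_{e'}\rangle$. Then $\Theta_{ee}\le C$ and $\|\Theta\|\le CN$. If the system is incoherent, then for $1\le r\le k$,
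$$\sum_{e,e'}|\Theta_{ee'}|^r\le C\Big(N^2+N^{4-r}+N^{3-r/3}+N^2\sum_i\delta_i^{2r}\Big).\tag{4.3}$$

*Proof.* Given $X^i$, the matrices $A_{ij}$, $j\ne i$, are independent, centered and bounded. For real numbers $x_{ij}$, (4.2) therefore gives
$$\Big\|\sum_jx_{ij}T_{ij}\Big\|_{L^2}\le\Big\|\sum_jx_{ij}A_{ij}\Big\|_{L^4}\|\tilde Y^i\|_{L^4}+\frac C{\sqrt N}\sum_j|x_{ij}|\le C\Big(\sum_jx_{ij}^2\Big)^{1/2}.$$
This bounds the diagonal. Summing over $i$ and using Cauchy–Schwarz gives $\|\Theta\|\le CN$.

Now let the system be incoherent. All $Z_e$, $R_e$ and $W_e$ are then $O(N^{-1/2})$, so it suffices to bound $\mathbb E\langle T_e,T_{e'}\rangle$. Let $e=(i,j)$ and $e'=(i',j')$. The $O(N^2)$ pairs in which $e'$ is $e$ or its reverse contribute $O(1)$ each. Up to exchanging $e$ and $e'$, two cases remain.

*Case 1: $j'\notin\{i,j\}$.* By (2.3), $T_e=T_e^0+T_e^1$, where $T^1_e=A_{ij}^\top\Psi_{ij'}R_{ij'}$ and $T_e^0$ does not involve $(X^{j'},\check X^{j'})$. By (2.4),
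$$\mathbb E\langle T_e,T_{e'}\rangle=\mathbb E\langle T_e^0,\mathbb E_{j'}T_{e'}\rangle+\mathbb E\langle T_e^1,T_{e'}\rangle=O(N^{-1/2}).$$
We use this bound for the $O(N^3)$ pairs with $j=i'$.

If $j\ne i'$, both terms are $O(N^{-1})$. In the first, $\mathbb E_{j'}T_{e'}$ depends only on $X^{i'}$, so $T_e^0$ can be replaced by $\mathbb E_jT^0_e=O(N^{-1/2})$. In the second, $\mathbb E_jT_e^1=0$, so $T_{e'}$ can be replaced by its only term involving $X^j$. That term is $A_{i'j'}^\top\Psi_{i'j}R_{i'j}=O(N^{-1/2})$.

*Case 2: $j=j'$ and $i\ne i'$.* Condition on $X^i,X^{i'},X^j,\check X^j$. By (4.1) and (4.2), $\tilde Y^i+\Psi_{ij}\hat z_i$ has conditional mean $O(\delta_i+N^{-1/2})$, and likewise for $i'$. The conditional cross-covariance of these two vectors is
$$\int\tilde\Psi(X^i,y)\Big[\sum_{l\notin\{i,i',j\}}R_{il}R_{i'l}^\top\Big]\tilde\Psi(X^{i'},y)^\top\mu(dy).$$
Insert $R_{il}=(Z_{il}-\bar Z_i)+\Delta_i$ and use $\sum_{l\ne i}(Z_{il}-\bar Z_i)=0$. The bracket becomes $\Gamma_{ii'}+O(N^{-1}+\delta_i\delta_{i'})$. Hence $|\Theta_{ee'}|\le C(N^{-1/3}+\delta_i^2+\delta_{i'}^2)$ for these $O(N^3)$ pairs.

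Summing the $r$-th powers proves (4.3). ∎

**Proposition 4.3 (Tensor error).** Let $C_0\ge1$. Suppose that $M\ge C_0N^{1-1/k}$, or that the system is incoherent and $M\ge C_0N^{1-2/k}$. There is an event $\mathcal E$ of probability $1-o(1)$ on which $\hat W_e/|\hat W_e|=u_{\kappa_e}+o(1)$ uniformly over heavy edges, and
$$\mathbb E\big[|\hat{\mathcal T}-\mathcal T|^2\mathbf 1_{\mathcal E}\big]\le C/C_0+o(1).$$

*Proof.* Let $\mathcal E$ be the part of $\mathcal E_1$ on which $\max_e|\hat W_e-W_e|\le C\sqrt{\log N/M}$. It has probability $1-o(1)$ by a sub-Gaussian union bound. Since this error is $o(\tau)$, the claim about heavy edges holds, and light edges satisfy $|W_e|\le2\tau$.

Condition on batches 1 and 2, including the positions paired with batch 2. Expand (2.5) using $T_e^m=W_e+(T_e^m-W_e)$. Among the terms with $r$ centered factors, those using different sets of snapshots are orthogonal. The conditional mean square error is therefore at most
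$$CN^{k-4}\sum_{r=1}^kM^{-r}\sum_{e,e'\text{ light}}\langle W_e,W_{e'}\rangle^{k-r}\,\Theta_{ee'}^r.\tag{4.4}$$

By Schur's inequality for entrywise products of positive semidefinite matrices,
$$\|(\Theta_{ee'}^r)\|\le(\max_e\Theta_{ee})^{r-1}\|\Theta\|\le CN.$$
So the inner sum in (4.4) is at most $CN\sum_{e\text{ light}}|W_e|^{2(k-r)}$. For $r=k$ this is at most $CN^3$. For $r<k$ it is at most $CN^2\tau^{2(k-r-1)}$, because $\sum_e|W_e|^2\le CN$. Under the first hypothesis, (4.4) is thus at most
$$CN^{k-1}M^{-k}+CN^{k-2}M^{1-k}\log^{2k}N\le C/C_0+CN^{-1/k}\log^{2k}N .$$

Under the second hypothesis, use $|\langle W_e,W_{e'}\rangle|\le C/N$, (4.3), Lemma 4.1 and $M\ge N^{1/3}$. The expectation of (4.4) on $\mathcal E$ is at most
$$C\sum_{r=1}^k(N/M)^r\big(N^{-2}+N^{-r}+N^{-1-r/3}\big).$$
Here $(N/M)^r\le N^{2r/k}/C_0$. Since $k\ge3$, we have $2r/k\le\min(2,\,r,\,1+r/3)$, which finishes the proof. ∎

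### 4.2 Separability

The next lemma is the source of the integer $D$. A *form* is a homogeneous polynomial on $\mathbb R^K$. The proof is in Appendix A.4.

**Lemma 4.4 (Vanishing forms).** For $(u_q)\in\mathcal U$, the following forms exist, with coefficients bounded by $C$.

(i) Forms $\ell_q$ of degree $D-1$ with $\ell_q(u_p)=\mathbf 1_{p=q}$.

(ii) For each unit vector $x$, a form $p_x$ of degree $D$ that vanishes at every $u_q$ and satisfies $|p_x(x)|\ge c\min_q\sin^D\angle(x,u_q)$.

**Proposition 4.5 (Stability of the fit).** Let $\eta$ be small. Suppose that $|\hat{\mathcal T}-\mathcal T|\le\eta$, that $\hat W_e/|\hat W_e|$ is within $\eta$ of $u_{\kappa_e}$ for every heavy edge, and that $(u'_q)$ fits with tolerance $\eta$.

(i) If $k=2D$ and the system lies in $\mathcal S(Q',\rho)$, then $Q'\le Q$.

(ii) If $k=2D-1$ and the system lies in $\mathcal S(Q,\rho)$, then $\max_q|u_q-u'_q|\le C\eta^{1/D}$ after relabeling.

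*Proof.* Every form $p$ of degree $k$ with coefficients bounded by $C$ satisfies
$$\Big|\sum_q\lambda_qp(u_q)-\sum_q\lambda'_qp(u'_q)\Big|\le C\eta.\tag{4.5}$$
If type $q$ has a heavy edge, then $u_q$ is within $2\eta$ of a fitted vector. Otherwise $\lambda_q\ge c$ by (2.6). In that case, let $p'$ be the form of Lemma 4.4(ii) for the fitted tuple and $x=u_q$.

(i) Take $p=(p')^2$. The second sum in (4.5) vanishes and the first has nonnegative terms, so $|p'(u_q)|\le C\sqrt\eta$. Every true line is thus within angle $C\eta^{1/(2D)}$ of a fitted line. The true lines are separated, so no two of them are close to the same fitted line.

(ii) Take $p=\ell_qp'$. Only one term of (4.5) survives, so $|p'(u_q)|\le C\eta$. By separation, we can relabel so that $u'_q=\pm u_q+O(\eta^{1/D})$ for all $q$. The sign is positive if type $q$ has a heavy edge.

Suppose the sign is negative for another type $q$. Take $p=\ell_q\ell'_q\langle u_q,\cdot\rangle$, where $\ell'_q$ belongs to the fitted tuple. Both $\ell_q(u'_q)$ and $\ell'_q(u_q)$ equal $(-1)^{D-1}+O(\eta^{1/D})$. The left side of (4.5) is then at least $(\lambda_q+\lambda'_q)/2\ge c$, a contradiction. ∎

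**Proof of the upper bounds in Theorem 1.4.** Choose $\eta$ small and then $C_0$ large. By Proposition 4.3 and Markov's inequality, the first two hypotheses of Proposition 4.5 hold with probability at least $3/4$.

On this event, the true tuple fits whenever the system lies in $\mathcal S(Q,\rho)$. Part (i) shows that no tuple fits if there are more types, so the count is correct. Part (ii) gives the learning guarantee, since $\hat G\to G$ in probability. ∎

### 4.3 Necessary sample size

We construct systems with finitely many types that cannot be distinguished from a system with a Gaussian continuum of types. Let $k\ge3$. A finitely supported probability measure $\nu$ on $\mathbb R$ is *$k$-admissible* if its moments of order less than $k$ are those of $\mathcal N(0,1)$ and
$$\int e^{xg}\,\nu(dg)\le e^{3x^2/4}\qquad\text{for all }x\in\mathbb R.\tag{4.6}$$

**Lemma 4.6 (Quadrature).** For each $D\ge2$ there are measures $\nu_D$ and $\nu'_D$, each with exactly $D$ atoms and with different supports, such that $\nu_D$ is $2D$-admissible and $\nu'_D$ is $(2D-1)$-admissible.

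*Proof.* Take the symmetric tridiagonal $D\times D$ matrix with off-diagonal entries $\sqrt1,\dots,\sqrt{D-1}$ and diagonal $(0,\dots,0,t)$. Its spectral measure at the first coordinate vector has $D$ atoms, whose locations sum to $t$.

The moments of this measure are weighted counts of closed walks from vertex 1. By the Hermite recurrence, the corresponding counts on the infinite path without a loop are the Gaussian moments. A closed walk needs $2D-1$ steps to use the loop at $D$, and $2D$ steps to visit $D+1$. So the moments agree through order $2D-2$, and through order $2D-1$ when $t=0$.

At $t=0$, each moment lies between zero and the Gaussian moment, so the integral in (4.6) is at most $e^{x^2/2}$. For $t\in[0,1]$, the measures have uniformly bounded support, mean zero and variance one. Hence (4.6) holds for all small and all large $|x|$, uniformly in $t$. On the remaining compact set it holds for small $t$ by continuity. Take $t=0$ for $\nu_D$ and a small $t>0$ for $\nu'_D$. ∎

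Let $1\le M\le n^{1-1/k}$. Let $b_{j,m}$, for $j\in[n]$ and $m\in[M]$, be independent, uniformly bounded random vectors of a fixed dimension, whose laws do not depend on $j$. We consider two linear models with a known design $H=[h_1,\dots,h_n]$ and independent standard Gaussian noise $\xi$.

- **Model A.** Here $h_j=n^{-1/2}(b_{j,1},\dots,b_{j,M})$ and $y=Hg+s\xi$, with $s=\sigma$.
- **Model B.** Here $h_j=n^{-1/2}(1,b_{j,1},\dots,b_{j,M})$ and $y=H(g+\theta\mathbf 1)+s\xi$, with $s=n^{-2}$ and an independent $\theta\sim\mathcal N(0,1/n)$. The $b_{j,m}$ have one fixed centered law, whose characteristic function tends to zero at infinity.

The shift $\theta$ hides the possible lattice structure of $\sum_jg_j$. Let $\mathsf{Hel}^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$, where $p_0$ and $p_1$ are the densities of $y$ given $H$ under $g\sim\nu^{\otimes n}$ and $g\sim\mathcal N(0,I_n)$.

**Proposition 4.7 (Indistinguishability).** Let $\nu$ be $k$-admissible. Then
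$$\mathbb E\,\mathsf{Hel}^2\le Cn(M/n)^k+Cn^2(\sqrt M/n)^{k'}+\epsilon_n$$
with $k'=k$. Here $\epsilon_n=Cn^{-10}$ in Model A, and $\epsilon_n=o(1)$ in Model B. In Model A, the constants depend on the blocks only through their dimension and bound, and one may take $k'=4$ if $k=3$ and the blocks have symmetric laws.

The proof is in Appendices A.1–A.3.

**Proof of the lower bounds in Theorem 1.4.** Let $\psi$ be the special kernel in the hypothesis, or any nonzero kernel if none is specified. Extend it to linearly independent kernels $\psi,\chi_1,\dots,\chi_{\rho-1}\in\mathcal H$. Use the complete network $a_{ij}=(N-1)^{-1/2}$.

We assign kernels independently to *units*. A unit is an edge in part (b), and the set of all edges with a given sender $j$ in part (a). Each unit receives a uniform label $l\in[\rho-1]$, which we reveal to the observer.

- If $l\ge2$, its kernel is $\chi_l$.
- If $l=1$, its kernel is $\chi_1+(g+\theta)\psi$, with its own $g\sim\nu$.

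In part (b), $\theta=0$. In part (a), $\theta\sim\mathcal N(0,1/n)$ is shared by the $n$ units with label 1.

For learning we compare $\nu=\nu_D$ with $\nu=\nu'_D$. For counting we compare $\nu_D$ with $\nu_{D+1}$. In each case both measures are $k$-admissible.

A measure with $D$ atoms yields $D+\rho-2=Q$ kernels of rank $\rho$, and $\nu_{D+1}$ yields $Q+1$. For small $\alpha$, the systems lie in the required classes with probability $1-o(1)$. In part (b) they are also incoherent, by Example 1.3. The two sets of directions in the learning problem converge to different sets, so for small $\varepsilon$ no output is accurate for both.

A successful procedure therefore forces total variation distance at least $1/3-o(1)$ between the two laws of the data. It suffices to show that each law is within Hellinger distance $1/10$ of the law obtained with Gaussian $g$. We condition on the labels, and may assume that every row has at least $cN$ edges with label 1.

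*Part (b).* Given the positions, the rows are independent, so their squared Hellinger distances add to an upper bound. Fix $i$, condition on the positions of agent $i$, and subtract the known terms from its velocities. The result is Model A with $n\asymp N$ and
$$b_{j,m}=\sqrt{n/(N-1)}\;\psi(X^{j,m}-X^{i,m}).$$
The total squared distance is at most
$$CN^{2-k}M^k+CN^{3-k'}M^{k'/2}+o(1).$$
Take $M=\lfloor c_0N^{1-2/k}\rfloor$. The first term is at most $Cc_0^k$. The second is at most $Cc_0^{k/2}N^{2-k/2}$ if $k\ge4$, and it is $O(N^{-1/3})$ in the symmetric case $k=3$. A small $c_0$ gives the claim.

*Part (a).* Both special kernels vanish at $0$ and factor as
$$\psi(y-x)=F_0(x)+F_1(x)b(y),$$
with factors that are bounded on the support of $\mu$. Here $b(y)$ is $y$ or $(\cos\omega\cdot y,\sin\omega\cdot y)$, minus its mean. The characteristic function of $b(X)$ tends to zero at infinity. In the first case this is the Riemann–Lebesgue lemma. In the second it follows from van der Corput's lemma, after approximating the density of $\omega\cdot X$ in $L^1$ by step functions.

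After the known terms are subtracted, all the velocities together have the form
$$\mathcal AH(g+\theta\mathbf 1)+\sigma\xi.$$
Here $H$ is the design of Model B with $b_{j,m}=b(X^{j,m})$, and $\mathcal A$ is a function of the positions with $\|\mathcal A\|^2\le CNM$. Since $s^2\mathcal A\mathcal A^\top\preceq\sigma^2I$, these data can be simulated from Model B by applying $\mathcal A$ and adding Gaussian noise.

For $M=\lfloor c_0N^{1-1/k}\rfloor$, the squared distance is therefore at most
$$Cc_0^k+Cc_0^{k/2}N^{(3-k)/2}+o(1).$$
A small $c_0$ again gives the claim. ∎

## 5 Conclusion

The cluster centers of [1], and their number, can be recovered long before the clusters themselves. Each linear relation among the kernels raises the required moment order by two in the worst case, and counting requires one order more than learning.

The lower bounds concern one-step trajectories with fixed $Q$, $K$, noise level and accuracy. We have not determined the sharp order for hypothesis spaces outside the conditions of Theorem 1.4(a), or for $k=3$ in part (b) without symmetry. The gain from long trajectories also remains open.

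## Appendix A. Proofs

### A.1 Preliminaries on the likelihood and the design

We use three standard facts.

- **(F1)** For a Lipschitz function $\phi$ of a standard Gaussian vector and $q\ge2$, $\|\phi-\mathbb E\phi\|_{L^q}\le C\sqrt q\,\|\nabla\phi\|_{L^q}$, with $C$ universal [14].
- **(F2)** The orthonormal Hermite polynomials satisfy $|\mathrm{He}_\ell(x)|\le e^{x^2/4}$ [15].
- **(F3)** Suppose a sum of independent positive semidefinite $J\times J$ matrices, each of norm at most $R$, has mean $\succeq cI$. Then it is $\succeq cI/2$ except with probability at most $Je^{-c/(8R)}$ [16].

Let $J\le CM$ be the dimension of $y$, and let $\Sigma_0=HH^\top+s^2I$. For Gaussian $g$, the covariance of $y$ is $\Sigma=\Sigma_0$ in Model A, and $\Sigma=\Sigma_0+n^{-1}H\mathbf 1\mathbf 1^\top H^\top$ in Model B. Write
$$P=H^\top\Sigma^{-1}H=\sum_{r=1}^Jp_re_re_r^\top,\qquad 1>p_1\ge\dots\ge p_J\ge0,$$
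with orthonormal $e_r$. After whitening and a rotation, the observations are
$$\tilde y_r=\sqrt{p_r}\,e_r\cdot g+\sqrt{1-p_r}\,\xi_r.$$

Let $L$ be their density under $\nu^{\otimes n}$ with respect to $\mathcal N(0,I_J)$. It is bounded, so it has a Hermite expansion $L=\sum_\beta L_\beta\mathrm{He}_\beta$. For $w\in\mathbb C^J$, the Hermite generating function gives
$$F(w):=\sum_\beta\frac{L_\beta w^\beta}{\sqrt{\beta!}}=\mathbb E_\nu e^{w\cdot\tilde y-w\cdot w/2}=\prod_{j=1}^nf(\zeta_j),$$
where the dot product is bilinear and
$$\zeta=\sum_r\sqrt{p_r}\,w_re_r,\qquad f(z)=e^{-z^2/2}\int e^{zg}\nu(dg)=1+O(z^k).$$
Give $w$ the density $\pi^{-J}e^{-|w|^2}$. The monomials $w^\beta/\sqrt{\beta!}$ are then orthonormal, so
$$\mathsf{Hel}^2\le\|L-1\|_{L^2}^2=\mathbb E_w|F-1|^2.\tag{A.1}$$
By (4.6),
$$\varpi(z):=|f(z)|^2e^{-|z|^2}=e^{-2(\operatorname{Re}z)^2}\Big|\int e^{zg}\nu(dg)\Big|^2\le e^{-(\operatorname{Re}z)^2/2}\le1.\tag{A.2}$$

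Write $\bar h=\mathbb Eh_j$ and $\tilde H=H-\bar h\mathbf 1^\top$, with columns $\tilde h_j$.

**Lemma A.1 (Design).** There is an event $\mathcal G$ of probability at least $1-n^{-10}$ on which $\|\tilde H\|\le C$ and
$$\|P_{SS}\|\le C(M+|S|\log n)/n\qquad\text{for all }S\subset[n].$$
For each fixed $r\ge3$,
$$\mathbb EP_{jj}^r\le C(M/n)^r,\qquad \mathbb E\sum_{j\ne j'}|P_{jj'}|^r\le Cn^2(\sqrt M/n)^r,$$
with an additional $o(1)$ in the last bound for Model B.

*Proof.* For unit vectors $x,x'$, the variable $x^\top\tilde H_Sx'$ is sub-Gaussian with variance proxy $C/n$. Taking nets of the two spheres gives
$$\mathbb P\big(\|\tilde H_S\|^2>C(M+|S|+t)/n\big)\le e^{-t}.$$
Use $t=n$ for $S=[n]$. Also use $t=20|S|\log n$ with a union bound over all nonempty $S$.

Let $H_-$ consist of the columns $j\ge3$, and put $T=(H_-H_-^\top+s^2I)^{-1}$. In Model A, $\|T\|\le C$ always. In Model B, $n\,\mathbb Eh_jh_j^\top\succeq cI$ and $|h_j|^2\le CM/n$. So (F3) gives $\|T\|\le C$ except with probability $Je^{-cn/M}$.

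Consider the event that $\|T\|\le C$ and $\|\tilde H_-\|\le C$. It depends only on $H_-$, and its failure probability is smaller than any power of $n$. On it,
$$\sqrt{n-2}\,|T^{1/2}\bar h|=\|T^{1/2}(H_--\tilde H_-)\|\le C.$$
Let $P^0=H^\top\Sigma_0^{-1}H$. Since $\Sigma_0^{-1}\preceq T$, we obtain
$$P^0_{jj}\le CM/n,\qquad \|P^0_{SS}\|\le C\|\tilde H_S\|^2+C|S|/n.$$

Let $E=(h_j^\top Th_{j'})_{j,j'\le2}$. By Woodbury's identity, the leading $2\times2$ block of $P^0$ is $I-(I+E)^{-1}$. Hence $|P^0_{12}|=|E_{12}|/\det(I+E)\le|E_{12}|$, where
$$E_{12}=\bar h^\top T\bar h+\tilde h_1^\top Th_2+\bar h^\top T\tilde h_2.$$
The first term is $O(1/n)$. Each of the others is conditionally sub-Gaussian with variance proxy $CM/n^2$. Using $|P^0_{jj'}|\le1$ off the event, we obtain all the claims for $P^0$.

In Model A, $P=P^0$. In Model B, the Sherman–Morrison formula gives $P=P^0-xx^\top\succeq0$ for some vector $x$. Then $|x|\le1$, and $x_j^2\le CM/n$ on the event above. Thus $\sum_{j,j'}|x_jx_{j'}|^r\le(CM/n)^{r-2}=o(1)$. ∎

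### A.2 The central region

Put $r_0=\log^{-2}n$ and $\Lambda=n/\log^{12}n$. Let $\chi$ be a smooth radial function on $\mathbb C$ that equals 1 on $|z|\le1$ and 0 on $|z|\ge2$. Define
$$\varphi(z)=\chi(z/r_0)\log f(z),\qquad U=\sum_j\varphi(\zeta_j),\qquad V=\mathbb E_w|\nabla U|^2.$$
The gradient is taken in the $2J$ real standard Gaussian coordinates of $\sqrt2\,w$. The derivatives of $\varphi$ of order $a\le2$ are bounded by $C|z|^{k-a}\mathbf 1_{|z|\le2r_0}$.

**Lemma A.2.** On $\mathcal G$, if $V$ is less than a sufficiently small constant, then
$$\mathbb E_w\big[|F-1|^2\mathbf 1_{|\zeta|^2\le\Lambda}\big]\le CV+n^{-10}.$$
Moreover, $\mathbb EV$ satisfies the bound in Proposition 4.7.

*Proof.* (i) *Bounding $V$.* On each circle centered at $0$, the function $\varphi$ has only angular frequencies $\ge k$. It is therefore orthogonal to all polynomials in $z,\bar z$ of degree less than $k$, under any centered circular Gaussian law. In particular, $\mathbb E_wU=0$.

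Let $\varphi_{j,\ell}$ be the Hermite component of degree $\ell$ of $z\mapsto\varphi(\sqrt{P_{jj}}\,z)$. Put $\varrho_{jj'}=P_{jj'}/\sqrt{P_{jj}P_{j'j'}}$, omitting indices with $P_{jj}=0$. Since $P$ is real, Mehler's formula and the gradient bound on $\varphi$ give
$$V=\sum_{j,j'}\sum_{\ell\ge k}\ell\,\varrho_{jj'}^\ell\langle\varphi_{j,\ell},\varphi_{j',\ell}\rangle,\qquad\sum_\ell\ell\,\|\varphi_{j,\ell}\|_{L^2}^2\le CP_{jj}^k.$$
By Cauchy–Schwarz, $V\le C\sum_{j,j'}|P_{jj'}|^k$, and Lemma A.1 applies.

In the symmetric case of Model A, replacing $h_j$ by $-h_j$ preserves the law of $H$ and the diagonal of $P$. It reverses the sign of $\varrho_{jj'}$ for $j'\ne j$, so the off-diagonal terms with odd $\ell$ have mean zero. For $k=3$, the even part of $\varphi$ obeys the bounds above with 4 in place of $k$. This gives $k'=4$.

(ii) *Bounding $e^U$.* The map $w\mapsto\zeta$ is a contraction, so $|\nabla U|$ is $Cr_0$-Lipschitz. Applying (F1) to $U$ and then to $|\nabla U|$ yields
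$$\|U\|_{L^q}\le Cq(\sqrt V+r_0).$$
Hence $\mathbb E_we^{\lambda|U|}\le C$ for $\lambda=c/(\sqrt V+r_0)$, and $\lambda\ge4$ when $V$ is small. Also $\mathbb E_w|U|^2\le CV$. Splitting at $|U|=1$ gives
$$\mathbb E_w|e^U-1|^2\le CV+Ce^{-\lambda}\le CV+n^{-11}.$$

(iii) *Large coordinates.* Let $S(\zeta)=\{j:|\zeta_j|>r_0\}$. If this set is empty, then $F=e^U$. If $|\zeta|^2\le\Lambda$, it has at most $n/\log^8n$ elements.

Fix a nonempty set $S$ of at most this size. On $\mathcal G$ we have $\|P_{SS}\|\le\log^{-6}n$, so
$$\mathbb E_w\exp\big(\tfrac12|\zeta_S|^2\log^6n\big)\le2^{|S|}.$$
On $\{S(\zeta)=S\}$ we have $|\zeta_S|^2\ge r_0^2|S|$. By (A.2) and $|\varphi(z)|\le|z|^2/2$, we also have $|F|\le e^{|U|+|\zeta_S|^2}$ there. Cauchy–Schwarz and exponential Markov now give
$$\mathbb E_w\big[|F-1|^2\mathbf 1_{S(\zeta)=S}\big]\le C\Big(\mathbb E_w\big[e^{4|\zeta_S|^2}\mathbf 1_{|\zeta_S|^2\ge r_0^2|S|}\big]\Big)^{1/2}\le Ce^{-c|S|\log^2n}.$$
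There are at most $n^m$ sets of size $m$, so these terms sum to at most $n^{-11}$. ∎

### A.3 Proof of Proposition 4.7

It suffices to prove $\mathsf{Hel}^2\le CV+\text{error}$ on $\mathcal G$, where the error has mean $O(n^{-10})$. Since $\mathsf{Hel}^2\le2$, we may assume that $V$ is small.

**Model A.** The matrix $H$ is a rank-one perturbation of $\tilde H$, and $\|H\|^2\le CM$. So on $\mathcal G$,
$$p_1\le1-c/M,\qquad p_r\le1-c\quad(r\ge2).$$
The first direction, which can carry the mean field, needs separate treatment. Write $L-1=L_{\rm lo}+L_{\rm hi}$, where $L_{\rm hi}$ collects the Hermite terms with $\beta_1>\Lambda/5$. Since $(\sqrt L-1)^2\le\min(|L-1|,|L-1|^2)$,
$$\mathsf{Hel}^2\le4\|L_{\rm lo}\|_{L^2}^2+2\|L_{\rm hi}\|_{L^1}.$$

Given $g$, the likelihood ratio is a product over $r$. Its first factor is $\sum_\ell p_1^{\ell/2}\mathrm{He}_\ell(e_1\cdot g)\mathrm{He}_\ell(\tilde y_1)$, and the other factors have $L^1$ norm one. By (F2),
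$$\|L_{\rm hi}\|_{L^1}\le\mathbb E_\nu e^{(e_1\cdot g)^2/4}\Big(\sum_{\ell>\Lambda/5}p_1^\ell\Big)^{1/2}\le C\sqrt M\,e^{-c\Lambda/M}\le n^{-10}.$$
Here the expectation is at most 2, as one sees by integrating (4.6) against a Gaussian.

The monomials $w^\beta$ remain orthogonal on $\{|w_1|^2\le\Lambda/2\}$. If $\beta_1\le\Lambda/5$, this set carries at least half of their squared norm, by Markov's inequality for a Gamma variable. Hence
$$\|L_{\rm lo}\|_{L^2}^2\le2\,\mathbb E_w\big[|F-1|^2\mathbf 1_{|w_1|^2\le\Lambda/2}\big].$$
Lemma A.2 bounds the part where $|\zeta|^2\le\Lambda$. On the rest, $\sum_{r\ge2}|w_r|^2>\Lambda/2$, and (A.2) gives $|F-1|^2\le4\exp(\sum_rp_r|w_r|^2)$. Since $\mathbb Ee^{p|w_r|^2}=(1-p)^{-1}$, exponential Markov bounds this part by $CM\,C^Je^{-c\Lambda}\le n^{-10}$.

**Model B.** We have $\mathbb P_w(|\zeta|^2>\Lambda)\le2^Je^{-\Lambda/2}$. By (A.1) and Lemma A.2, it remains to bound
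$$\mathcal R=\mathbb E_H\Big[\mathbf 1_{\mathcal G}\,\mathbb E_w\big[|F|^2\mathbf 1_{|\zeta|^2>\Lambda}\big]\Big].$$
Represent $\zeta=H^\top t$, where $t=(t_0,t')\in\mathbb C\times\mathbb C^{J-1}$ is circular Gaussian with covariance $\Sigma^{-1}$. The inner expectation equals
$$\frac{\det\Sigma}{\pi^J}\int_{|\zeta|^2>\Lambda}\prod_j\varpi(h_j\cdot t)\;e^{-|\mathbf 1\cdot\zeta|^2/n-s^2|t|^2}\,dt.\tag{A.3}$$
On $\mathcal G$, we have $|\zeta|^2\le|\mathbf 1\cdot\zeta|^2/n+C|t'|^2$. At each point of the domain, therefore, either $|\mathbf 1\cdot\zeta|^2/n\ge\Lambda/2$ or $|t'|^2\ge c\Lambda$. In the first case the integrand is at most $e^{-\Lambda/2}e^{-s^2|t|^2}$.

For the second case, let $\gamma\ne0$ be the difference of two atoms of $\nu$. Expand the squared modulus in (A.2) as a double sum over atoms, and keep the cosine belonging to this pair. This gives
$$1-\varpi(x+iy)\ge1-e^{-x^2/2}+c\,\mathbf 1_{|x|\le1}(1-\cos\gamma y)\ge c\,(2-\cos\gamma x-\cos\gamma y).$$

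The characteristic function of the blocks tends to zero at infinity. Consequently it has modulus less than one away from the origin, and the blocks have a nonsingular covariance. Its modulus at $x$ is thus at most $e^{-c\min(1,|x|^2)}$. Using the independence of the blocks, for the real and imaginary parts of $t$ in turn, we get
$$\mathbb E\,\varpi(h_1\cdot t)\le1-c\min(1,|t'|^2/n).$$
The columns are independent, so $\mathbb E_H\prod_j\varpi(h_j\cdot t)\le e^{-c\Lambda}$ whenever $|t'|^2\ge c\Lambda$.

Finally, $\det\Sigma\le n^J$ and $\pi^{-J}\int e^{-s^2|t|^2}dt=n^{4J}$. Averaging (A.3) over $H$ gives
$$\mathcal R\le2n^{5J}e^{-c\Lambda}\le n^{-10}.\qquad∎$$

### A.4 Geometry facts

*Proof of Lemma 4.4.* The sum of the principal $\rho\times\rho$ minors of the Gram matrix is at least $(\alpha')^{2\rho}$. After relabeling, $u_1,\dots,u_\rho$ therefore have Gram determinant at least $c$. Write
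$$x=\sum_{r\le\rho}x_ru_r+x^\perp,$$
with $x^\perp$ orthogonal to their span. The coordinates $x_r$ are linear forms with bounded coefficients. Also, for unit vectors $x$ and $u$, there is a linear form of norm at most one that vanishes at $u$ and equals $\sin\angle(x,u)$ at $x$.

(i) At $x=u_q$, either some $|x_r|$ or $|x^\perp|$ is at least $c$. So some bounded linear form is at least $c$ at $u_q$ and vanishes at $\rho-1$ of the other vectors. Multiply it by one linear form for each of the remaining $Q-\rho$ vectors, and normalize using (S3). The degree is $Q-\rho+1=D-1$.

(ii) Let $\delta=\min_q\sin\angle(x,u_q)$, and order the coordinates so that $|x_1|\ge|x_2|\ge\cdots$. Then
$$\delta\le|x-x_1u_1|\le(\rho-1)|x_2|+|x^\perp|.$$
So one of the quadratic forms $x_1x_2$ and $|x^\perp|^2$ has absolute value at least $(\delta/\rho)^2$ at $x$. Both vanish at $u_1,\dots,u_\rho$. Multiply that form by one linear form for each of the remaining $Q-\rho$ vectors. The degree is $D$. ∎
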